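# Coordinatewise Gaussianization: Exact Tails and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The normal score transformation is a standard device for making each of $p$ variables marginally normal. Existing high-dimensional theory controls its error by concentration inequalities, which give the order of the error but not the probability of exceeding a given level. We determine this probability. For a sample of size $n$ from any continuous distribution, the mean absolute error in one coordinate exceeds $\epsilon$ with probability $2\{1-\Phi(\sqrt n\epsilon)\}(1+r)$, where $0\le r\le C/\log(2+\sqrt n\epsilon)$. This holds for all $n\ge3$ and all $\epsilon>0$, and the order of the remainder is optimal. The leading term is a minimax lower bound even when the margins are known up to location. It follows that the normal score transformation is minimax over the Gaussian copula model up to a factor that tends to one as $p\to\infty$, uniformly in $n$ and $\epsilon$. We also find the exact tails for the Winsorized estimator and for the root mean squared error.

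**KEYWORDS:** Exact tail asymptotics; Gaussian copula; Minimax estimation; Normal score transformation; Order statistics.

## 1. Introduction

Many high-dimensional methods work best on variables with normal margins, so data are often Gaussianized one coordinate at a time. Let $\mathbf X=(X_1,\dots,X_p)$ have continuous marginal distribution functions $F_j$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The map $T_j=\Phi^{-1}\circ F_j$ makes $X_j$ standard normal. Given independent copies $\mathbf X^1,\dots,\mathbf X^n$ with empirical marginal distribution functions $\widehat F_j$, two estimators of $T_j$ are common:

- The normal score (NS) estimator: $\widehat T_j^{(ns)}=\Phi^{-1}\circ\{n\widehat F_j/(n+1)\}$.
- The Winsorized estimator: $\widehat T_j^{(w)}=\Phi^{-1}\circ\min\{\max(\widehat F_j,1/n),\,1-1/n\}$.

The accuracy of an estimator $\widehat{\mathbf T}=(\widehat T_1,\dots,\widehat T_p)$ is measured by

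$$L_j(\widehat{\mathbf T})=\frac1n\sum_{i=1}^n|\widehat T_j(X_j^i)-T_j(X_j^i)|,$$

abbreviated to $L_j^{(ns)}$ and $L_j^{(w)}$ for the two estimators above.

Klaassen and Wellner (1997) studied normal scores in fixed dimension, and Liu, Lafferty, and Wasserman (2009) used Winsorization to let $p$ grow. The main theorem of Mai, He, and Zou (2022) states that, for some constants $M,C,c>0$,

$$\Pr(L_j^{(ns)}\ge\epsilon)\le C\exp\left(-\frac{cn\epsilon^2}{\log n}\right)\quad\text{when }\epsilon>\frac{M\log n}{\sqrt n}.\tag{1}$$

They proved the same bound for $L_j^{(w)}$, and deduced uniform consistency when $\log p=o(n/\log n)$.

The strongest later result we know is due to Zhao (2026, Lemma 3.1). For rescaled normal scores, it bounds the largest root mean squared error by $C\{(\log\log n+\log p+t)/n\}^{1/2}$ with probability at least $1-e^{-t}$. Consistency under $\log p=o(n)$ is therefore known. Zhao's argument is that the error is a Lipschitz function of the latent normal sample. Applied directly to $L_j^{(ns)}$, this argument gives

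$$\Pr(L_j^{(ns)}\ge\epsilon)\le\exp\{-(\sqrt n\epsilon-\mu_n)_+^2/2\},\qquad \mu_n=\sqrt n\,EL_j^{(ns)}\ge\sqrt{2/\pi}.\tag{2}$$

These errors are close to Wasserstein distances between a normal sample and its law. For such distances there are limit theorems (de Wet and Venter 1972; del Barrio, Giné, and Matrán 1999) and sharp moment estimates (Bobkov and Ledoux 2019; Berthet and Fort 2020). There are also concentration inequalities (Boissard 2011), and moderate deviation results for related functionals (Inglot and Ledwina 1993). To our knowledge, none of these results identifies the tail probability up to a factor $1+o(1)$ uniformly in the sample size.

We do so here. The contributions are the following.

- We replace (1) and (2) by matching upper and lower bounds with leading term $2\bar\Phi(\sqrt n\epsilon)$. They hold for all $\epsilon>0$, and their remainder has the optimal order. They show that (2) is too large by a factor that grows exponentially in $\sqrt n\epsilon$.
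- We find the exact tail for the Winsorized estimator. At the scale of the maximal error, it is equivalent to the NS tail if and only if $\log p=o(n/\log n)$.
- We find the exact tail of the root mean squared error, which carries the extra factor $\sqrt{2\log n}$. We also give a bound with no unspecified constants.
- We prove that the NS estimator is asymptotically minimax at the level of error probabilities, including the leading constant.

Section 2 states the tail results, Section 3 treats optimality, and Section 4 discusses their scope. Full proofs are in the Appendix.

## 2. Exact Tail Probabilities of Coordinatewise Gaussianization

### 2.1. The Normal Score Transformation

We assume throughout that $n\ge3$ and that each $F_j$ is continuous. The dependence among coordinates is arbitrary unless stated otherwise. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

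**Theorem 1.** For all $n\ge3$, $\epsilon>0$ and $j=1,\dots,p$,

$$2\bar\Phi(\sqrt n\epsilon)\le\Pr(L_j^{(ns)}\ge\epsilon)\le2\bar\Phi(\sqrt n\epsilon)\left\{1+\frac{C}{\log(2+\sqrt n\epsilon)}\right\}.\tag{3}$$

In particular,

$$\Pr\Big(\max_jL_j^{(ns)}\ge\epsilon\Big)\le\frac{Cp}{1+\sqrt n\epsilon}\exp\left(-\frac{n\epsilon^2}2\right).\tag{4}$$

*Sketch of proof.* Order the errors by rank, and split them into their average $m\sim N(0,1/n)$ and a residual vector $W$ independent of $m$. The lower bound follows from $L_j^{(ns)}\ge|m|$. If $L_j^{(ns)}\ge\epsilon$ while $|m|=(1-\delta)\epsilon$, then the $\lceil n\delta\rceil$ largest values of $|W_i|$ average at least $\epsilon/4$. We show that this costs more probability than is saved by making $|m|$ smaller. The main device is to tilt the law of $W$ by $\exp(\|W\|_2^2/2)$. The tilt absorbs the saving and makes the spacings of the order statistics independent exponentials. □

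Theorem 1 is precise enough to give the limit law of the maximal error. Define $u_p$ by $2p\bar\Phi(u_p)=1$, so that $u_p\sim\sqrt{2\log p}$.

**Corollary 1.** Let $p\to\infty$, and let $n=n(p)\ge3$ be arbitrary. For each real $t$,

$$\limsup\Pr\Big\{u_p\Big(\sqrt n\max_jL_j^{(ns)}-u_p\Big)\ge t\Big\}\le e^{-t}.$$

If the coordinates of $\mathbf X$ are independent, this probability converges to $1-\exp(-e^{-t})$.

The remainder in (3) cannot be replaced by one of smaller order.

**Proposition 1.** Let $\rho_n(x)=\Pr(\sqrt nL_j^{(ns)}\ge x)/\{2\bar\Phi(x)\}$. Then

$$\liminf_{x\to\infty}\,\liminf_{n\to\infty}\,\{\rho_n(x)-1\}\log x\ge\tfrac12.$$

**Remark 1.** By (3), a large error is nearly always caused by a common shift of all transformed values. For suprema of Gaussian processes, tails equivalent to that of a single normal variable were characterized by Talagrand (1988). The error process here is not Gaussian, and (3) covers ranges where no Gaussian approximation to it applies, such as fixed $n$.

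**Remark 2.** The proof of (3) also covers the scores $\Phi^{-1}\{(i-b)/(n+1-2b)\}$ with $0\le b\le1/2$, which include those of Blom and Tukey.

### 2.2. The Winsorized Estimator

The Winsorized scores sum to $\Phi^{-1}(1-1/n)$, whereas the normal scores sum to zero. This asymmetry changes the tail.

**Theorem 2.** Let $\beta_n=\Phi^{-1}(1-1/n)/\sqrt n$. For all $n\ge3$, $\epsilon>0$ and $j=1,\dots,p$,

$$1\le\frac{\Pr(L_j^{(w)}\ge\epsilon)}{\bar\Phi(\sqrt n\epsilon-\beta_n)+\bar\Phi(\sqrt n\epsilon+\beta_n)}\le1+\frac C{\log(2+\sqrt n\epsilon)}.$$

**Corollary 2.** If $n\to\infty$ and $\sqrt n\epsilon\to\infty$, then

$$\frac{\Pr(L_j^{(w)}\ge\epsilon)}{\Pr(L_j^{(ns)}\ge\epsilon)}\sim\cosh\{\epsilon\,\Phi^{-1}(1-1/n)\}.$$

**Remark 3.** Take $\epsilon=u_p/\sqrt n$ with $n,p\to\infty$. The ratio tends to one if and only if $\log p=o(n/\log n)$, and it diverges when $\log p\gg n/\log n$. Thus the two tails agree exactly in the range of dimensions treated by Mai, He, and Zou (2022). Beyond that range the NS tail is smaller.

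### 2.3. The Root Mean Squared Error

Let $R_j=[n^{-1}\sum_i\{\widehat T_j^{(ns)}(X_j^i)-T_j(X_j^i)\}^2]^{1/2}$ and $\ell_n=1+\log\log(en)$. With $a_i=\Phi^{-1}\{i/(n+1)\}$, define

$$K_n=\frac{n!\,\exp(\sum_{i=1}^na_i^2/2)}{\sqrt n\,(2\pi)^{(n-1)/2}\prod_{l=1}^{n-1}\sum_{i>l}a_i}.$$

**Theorem 3.** For all $n\ge3$ and $\epsilon>0$,

$$\Pr(L_j^{(ns)}\ge\epsilon)\le\Pr(R_j\ge\epsilon)\le K_ne^{-n\epsilon^2/2}.\tag{5}$$

If $n\epsilon^2\ge C\ell_n$, then

$$\left|\frac{\Pr(R_j\ge\epsilon)}{2K_n\bar\Phi(\sqrt n\epsilon)}-1\right|\le\frac{C\ell_n}{n\epsilon^2}.\tag{6}$$

Moreover, $K_n\sim\sqrt{2\log n}$ as $n\to\infty$.

**Remark 4.** By (5), $\max_jR_j\le\{2\log(pK_n/\alpha)/n\}^{1/2}$ with probability at least $1-\alpha$, and this radius can be computed. Since $K_n\to\infty$, (6) also shows that Theorem 1 cannot be obtained by bounding $L_j^{(ns)}$ by $R_j$.

## 3. Optimality of Coordinatewise Gaussianization

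The NS estimator uses only ranks and treats each coordinate separately. We now compare it with all estimators based on the full data. Let $\mathcal G_p$ be the Gaussian copula model, that is, the laws of $\mathbf X$ with continuous margins for which $(T_1(X_1),\dots,T_p(X_p))$ is jointly normal. Put

$$G_{n,p}(\epsilon)=1-\{1-2\bar\Phi(\sqrt n\epsilon)\}^p.$$

**Theorem 4.** Let $n\ge3$ and $\epsilon>0$.

1. For every $p\ge1$ and every estimator $\widehat{\mathbf T}$,
$$\sup_{\boldsymbol\mu\in\mathbb R^p}\ \Pr{}_{N(\boldsymbol\mu,\mathbf I)}\Big\{\max_jL_j(\widehat{\mathbf T})\ge\epsilon\Big\}\ge G_{n,p}(\epsilon).$$
2. For every $p\ge3$,
$$\sup_{\mathcal G_p}\ \Pr\Big(\max_jL_j^{(ns)}\ge\epsilon\Big)\le\left(1+\frac C{\sqrt{\log\log p}}\right)G_{n,p}(\epsilon).$$

The model $\mathcal G_p$ contains every $N(\boldsymbol\mu,\mathbf I)$. Hence the worst-case error probability of the NS estimator, divided by the minimax one, tends to one as $p\to\infty$, uniformly in $n$ and $\epsilon$. Knowing the margins up to location would bring no asymptotic gain. Part 1 also shows that no estimator is uniformly consistent unless $\log p=o(n)$.

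**Remark 5.** The copula assumption is unnecessary at small error probabilities. If $p\bar\Phi(\sqrt n\epsilon)\to0$, then (3), the union bound and part 1 give the same conclusion over all laws with continuous margins. Both the minimax probability and the worst-case NS probability are then asymptotic to $2p\bar\Phi(\sqrt n\epsilon)$.

## 4. Discussion

In the tail of the mean absolute error, estimating an arbitrary marginal transformation by normal scores is as easy as estimating a normal mean. The guarantee passes to any downstream statistic that averages 1-Lipschitz functions of the transformed values of coordinate $j$, because such a statistic changes by at most $L_j^{(ns)}$.

We have not computed the constant in (3), and Proposition 1 shows that the relative error can decay slowly. For numerical work, (5) is the bound to use. Our results concern independent observations and errors at the sample points. Exact tails for other power losses, and for serially dependent data, are not addressed here.

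## Appendix: Proofs

### A.1. Notation and Tools

Fix $j$, put $Z^i=T_j(X_j^i)$, and let $x=\sqrt n\epsilon$. The $Z^i$ are independent standard normal variables, with mean $\bar Z$ and order statistics $Z_{(1)}<\dots<Z_{(n)}$. Almost surely they have the same ranks as the $X_j^i$. We write $\xi$ for a standard normal variable and $t_-=\max(-t,0)$. Constants implicit in $O(\cdot)$ and $\asymp$ are absolute.

Call scores $a_i=\Phi^{-1}(v_i)$ *admissible* if

$$v_i\in\Big[\frac{i-1}n,\frac in\Big]\cap\Big[\frac1{3n},1-\frac1{3n}\Big],\qquad i=1,\dots,n.$$

The NS scores, the Winsorized scores $v_i=\min(i,n-1)/n$, and the scores in Remark 2 are admissible. For admissible scores with mean $\bar a$, define

$$D_i=Z_{(i)}-a_i,\qquad m=\bar Z-\bar a,\qquad W=D-m\mathbf 1,\qquad L=\|D\|_1/n.$$

Then $\sum_iW_i=0$ and $L\ge|m|$. The vector $W$ is a function of the residuals $Z^i-\bar Z$, so it is independent of $m$.

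Let $i^*=\min(i,n+1-i)$ and $h=\lceil n/2\rceil$. For $1\le k\le n$, put

$$\lambda_k=\sqrt{\log(en/k)},\qquad\sigma_k=\frac1{\sqrt k\lambda_k},\qquad\tau_k=\frac1{k\lambda_k}.$$

All three sequences decrease, with $\lambda_k\ge1$, $\sigma_k\ge n^{-1/2}$ and $1/n\le\tau_k\le\sigma_k$. For $k\le l$ we have $\lambda_l^2\le\lambda_k^2\le\lambda_l^2\{1+\log(l/k)\}$. Comparison with integrals therefore gives

$$\begin{gathered}\sum_{l\le k}\sigma_l\le2k\sigma_k,\qquad\sum_{l\ge k}\tau_l^2\le C\sigma_k^2,\qquad\sum_{l\ge k}\frac{\sigma_l}l\le C\sigma_k,\\ \sum_{l\ge k}\sigma_l^4\le Ck\sigma_k^4,\qquad\sum_l\sigma_l^2\le\ell_n,\qquad\sum_l\sigma_l\tau_l\le C\lambda_1^{-2}.\end{gathered}\tag{A.1}$$

Let $I=\varphi\circ\Phi^{-1}$. This function is symmetric about $1/2$, with $(\Phi^{-1})'=1/I$ and $I'=-\Phi^{-1}$. By Mills' ratio, $I(u)\asymp u\sqrt{\log(e/u)}$ on $(0,1/2]$, and $I(u)\sim u|\Phi^{-1}(u)|\sim u\sqrt{2\log(1/u)}$ as $u\to0$. Admissible scores thus satisfy

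$$n\int_{(i-1)/n}^{i/n}\{\Phi^{-1}(u)-a_i\}^2du\le C\tau_{i^*}^2.\tag{A.2}$$

Indeed, for $1<i<n$ we have $1/I\le Cn\tau_{i^*}$ on the interval of integration. For $i=1$ we have $|\Phi^{-1}(u)-a_1|\le C|\log(u/v_1)|/\lambda_1$, and $i=n$ is symmetric.

The cell averages $a_i^0=n\int_{(i-1)/n}^{i/n}\Phi^{-1}(u)du$ sum to zero. They are admissible, because concavity of $\log\Phi$ gives $\Phi(a_1^0)\ge1/(en)$. By (A.1) and (A.2), all admissible scores satisfy

$$|a_i-a_i^0|\le C\tau_{i^*},\qquad|\bar a|\le Cn^{-1/2}.\tag{A.3}$$

Let $\zeta_1,\dots,\zeta_n$ be independent standard exponential variables. We use two published inequalities.

**(T1)** (Talagrand's inequality for exponential variables; see Bobkov and Ledoux 1997.) If $f$ is $\alpha_2$-Lipschitz for $\|\cdot\|_2$ and $\alpha_1$-Lipschitz for $\|\cdot\|_1$, then for $t>0$,

$$\Pr\{f(\zeta)\ge Ef(\zeta)+t\}\le\exp\{-c\min(t^2/\alpha_2^2,\,t/\alpha_1)\}.$$

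**(T2)** (Adamczak 2008, Theorem 4.) Let $\Gamma=\sup_g|\sum_ig(Z^i)|$ over a countable class with $Eg(\xi)=0$ and $Eg(\xi)^2\le s^2$. Suppose that the sub-exponential Orlicz norm $b=\|\max_i\sup_g|g(Z^i)|\|_{\psi_1}$ is finite. For each $\theta>0$ there is $c_\theta>0$ such that, for $t>0$,

$$\Pr(\Gamma\ge\tfrac32E\Gamma+t)\le\exp\left\{-\frac{t^2}{2(1+\theta)ns^2}\right\}+3\exp(-c_\theta t/b).$$

### A.2. Four Lemmas

Let $M_k(w)$ be the average of the $k$ largest values of $|w_i|$. It is a norm in $w$ and is nonincreasing in $k$. Put $\chi(t)=\min(t^2,t)$. Call a random vector $V$ *regular* if $V_i=b_i+\sum_l\gamma_{il}(\zeta_l-1)$, with deterministic coefficients satisfying

$$|b_i|\le C\sigma_{i^*},\qquad|\gamma_{il}|\le C\{\tau_{l^*}1(i^*\le l^*)+1/n\}.$$

**Lemma 1.** If $V$ is regular, then for $1\le k\le n$ and $t>0$,

$$\Pr\{M_k(V)\ge t\}\le Ce^{-ck\chi(t\lambda_k)}.\tag{A.4}$$

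Also, $E\|V\|_2^2\le C\ell_n$ and $\Pr(\|V\|_2\ge C\sqrt{\ell_n}+t)\le Ce^{-ct}$.

*Proof.* By (A.1), $\sum_l\gamma_{il}^2\le C\sigma_{i^*}^2$, so $EV_i^4\le C\sigma_{i^*}^4$. Hölder's inequality gives

$$kM_k(V)\le\sum_{i^*\le k}|V_i|+k^{3/4}\Big(\sum_{i^*>k}V_i^4\Big)^{1/4}.$$

Hence $EM_k(V)\le C\sigma_k$ by (A.1). As a function of $\zeta$, $M_k(V)$ has Lipschitz constants

$$\alpha_2\le\frac Ck\max_{|A|=k}\sum_{i\in A}\sigma_{i^*}\le C\sigma_k,\qquad\alpha_1\le\frac Ck\max_l\Big\{\min(k,2l^*)\tau_{l^*}+\frac kn\Big\}\le C\tau_k.$$

The last step uses that $l\tau_l$ increases and $\tau_l$ decreases. If $t\ge2EM_k(V)$, then (T1) gives (A.4). Otherwise $k\chi(t\lambda_k)\le t^2/\sigma_k^2\le C$, and (A.4) is trivial.

The bound on $E\|V\|_2^2$ follows from (A.1). By Hardy's inequality, the matrix with entries $1(i\le l)/l$ has operator norm at most 2. Since $\tau_l\le1/l$ and $i\mapsto i^*$ is at most two-to-one, $(\gamma_{il})$ has operator norm at most $C$. Applying (T1) to $\|V\|_2$ finishes the proof. □

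**Lemma 2.** For $0<t\le1$, the bound (A.4) holds with $W$ in place of $V$.

*Proof.* By the representation of Rényi (1953), we may write $-\log\Phi(Z_{(i)})=\sum_{l\ge i}\zeta_l/l$. Put $V_i=\lambda_i^{-1}\log\{v_i/\Phi(Z_{(i)})\}$ for $i\le h$, and $V_i=0$ otherwise.

For $i\le h$, we have $\sum_{l\ge i}1/l+\log v_i=O(1/i)$, so $|b_i|\le C\tau_i$. Also $\gamma_{il}=1(l\ge i)/(l\lambda_i)$. This is at most $\tau_l1(i\le l)$ for $l\le n/2$, and at most $2/n$ for larger $l$. Thus $V$ is regular.

Since $h/n\le2/3<\Phi(1)$, Hoeffding's inequality gives $\Pr(Z_{(h)}>1)\le e^{-cn}$. On the complementary event, $Z_{(i)}\le1$ and $a_i\le1$ for $i\le h$. For $z\le1$ we have $(\log\Phi)'(z)\ge c(2-z)$. Integrating between $a_i$ and $Z_{(i)}$ gives

$$\lambda_i|V_i|\ge c|D_i|(2-a_i)\ge c\lambda_i|D_i|,\qquad i\le h.$$

So $(D_i1(i\le h))_i$ satisfies (A.4) with the extra term $e^{-cn}$. This term can be absorbed, because $k\chi(t\lambda_k)\le k\lambda_k^2\le n$.

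The reflection $(Z^i,v_i)\mapsto(-Z^i,1-v_{n+1-i})$ preserves admissibility and handles $i>h$. Finally, $|m|\le M_n(D)\le M_k(D)$, so $M_k(W)\le2M_k(D)$. □

The next lemma gives the change of measure. Laws of the resulting form, with independent exponential spacings, are familiar as stationary laws of rank-dependent diffusions (Pal and Pitman 2008).

**Lemma 3.** Let $A_l=\sum_{i>l}(a_i-\bar a)$ for $1\le l<n$. Then

$$K:=Ee^{\|W\|_2^2/2}=\frac{n!\,\exp(\|a-\bar a\mathbf 1\|_2^2/2)}{\sqrt n\,(2\pi)^{(n-1)/2}\prod_lA_l}.\tag{A.5}$$

Let $Q$ have density $K^{-1}e^{\|W\|_2^2/2}$ with respect to the original law. Under $Q$, the vector $W$ is regular. Moreover, $\log K\le C\ell_n$.

*Proof.* Since $v_n-v_1\ge1/3$,

$$A_l=\frac1n\sum_{i'\le l<i}(a_i-a_{i'})\ge\frac{a_n-a_1}n\ge\frac cn.\tag{A.6}$$

The vector $Y=(Z_{(i)}-\bar Z)_i$ has density $n!(2\pi)^{-(n-1)/2}e^{-\|y\|_2^2/2}$ on the increasing vectors in the hyperplane $\sum_iy_i=0$. In terms of the spacings $d_l=y_{l+1}-y_l>0$,

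$$y_i=\sum_{l<n}\{1(i>l)-(n-l)/n\}\,d_l.\tag{A.7}$$

The Gram matrix of this linear map has entries $\min(k,l)-kl/n$. Its inverse is the tridiagonal matrix with entries $(-1,2,-1)$, which has determinant $n$. The Jacobian is therefore $n^{-1/2}$. With $\tilde a=a-\bar a\mathbf 1$, we have $W=Y-\tilde a$ and

$$\tfrac12\|y-\tilde a\|_2^2-\tfrac12\|y\|_2^2=\tfrac12\|\tilde a\|_2^2-\sum_lA_ld_l.$$

Integration proves (A.5). It also shows that, under $Q$, the spacings have the joint law of $(\zeta_l/A_l)_{l<n}$.

We next estimate $A_l$. For the scores $a^0$, its value is $A_l^0=nI(l/n)\asymp1/\tau_{l^*}$. By (A.3), $|\tilde a_i-a_i^0|\le C\sigma_{i^*}$. Both vectors sum to zero, so we may sum over the shorter side of $l$ to get

$$|A_l-A_l^0|\le Cl^*\sigma_{l^*}\le CA_l^0/\lambda_1.\tag{A.8}$$

Thus $1/A_l\le C\tau_{l^*}$ for $n$ above an absolute constant. For the remaining $n$, the same bound follows from (A.6).

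By (A.7), the coefficients of $W$ under $Q$ are $\gamma_{il}=\{1(i>l)-(n-l)/n\}/A_l$ for $l<n$, and $\gamma_{in}=0$. The numerator is at most 1 in absolute value, and at most $l^*/n$ when $i^*>l^*$. This gives the required bound on $\gamma_{il}$.

It remains to bound $b_i=E_QW_i$. Let $q_i=\Phi^{-1}\{(i-1/2)/n\}$, which are admissible scores. Since $(1/I)'=\Phi^{-1}/I^2$, we have $|q_{l+1}-q_l-1/A_l^0|\le C\lambda_{l^*}\tau_{l^*}^2$. With the first inequality in (A.8), this yields

$$|1/A_l-(q_{l+1}-q_l)|\le C\sigma_{l^*}/l^*.$$

Summing between $i$ and $h$, and using (A.1) and (A.3), we obtain $|b_i-b_h|\le C\sigma_{i^*}$. Since $\sum_ib_i=0$, averaging over $i$ gives $|b_h|\le Cn^{-1/2}$. Hence $|b_i|\le C\sigma_{i^*}$, and $W$ is regular under $Q$.

Finally, Jensen's inequality and Lemma 1 give $K^{-1}=E_Qe^{-\|W\|_2^2/2}\ge e^{-C\ell_n}$. □

The factor $K$ is too costly when $x^2$ is of order $\ell_n$ or smaller. The last lemma covers that range.

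**Lemma 4.** For each $\delta_0\in(0,1)$ there are $c_0,x_0>0$, depending only on $\delta_0$, such that for $x\ge x_0$,

$$\Pr\{L\ge\epsilon,\ |m|\le(1-\delta_0)\epsilon\}\le e^{-(1/2+c_0)x^2}+3e^{-c_0x\sqrt n/\log n}.$$

*Proof.* Let $\Phi_n$ be the empirical distribution function of the $Z^i$. The standard formulas for the 1-Wasserstein distance give

$$\Delta:=\int_0^1|Z_{(\lceil nu\rceil)}-\Phi^{-1}(u)|du=\int_{\mathbb R}|\Phi_n-\Phi|=\sup_f\frac1n\sum_if(Z^i).$$

Here $f$ ranges over a countable dense family of 1-Lipschitz functions with $Ef(\xi)=0$. By (A.2), $L\le\Delta+Cn^{-1/2}$. Also $E\Delta\le n^{-1/2}\int(\Phi\bar\Phi)^{1/2}\le Cn^{-1/2}$.

Let $f_k$, $k\ge1$, be the coefficients of $f$ in the orthonormal Hermite basis. Then $\sum_kkf_k^2=Ef'(\xi)^2\le1$. Define $g_f(z)=f(z)-z/4$ if $f_1\ge0$, and $g_f(z)=f(z)+z/4$ otherwise. We have

$$Eg_f(\xi)^2\le\Big(|f_1|-\frac14\Big)^2+\frac{1-f_1^2}2=\frac9{16}-\frac{|f_1|(1-|f_1|)}2\le\frac9{16}.$$

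Put $\Gamma=\sup_f|\sum_ig_f(Z^i)|$. Then $|\Gamma-n\Delta|\le n|\bar Z|/4$, so $E\Gamma\le C\sqrt n$. On the event in the lemma, (A.3) gives $\Gamma\ge\sqrt n\{(3+\delta_0)x/4-C\}$. For $x\ge x_0$, this is at least $\frac32E\Gamma+t$ with $t=\frac34(1+\delta_0/6)x\sqrt n$.

Since $|g_f(z)|\le1+5|z|/4$, the Orlicz norm in (T2) is at most $C\log n$. Now apply (T2) with $s=3/4$ and $\theta=\delta_0/6$. □

### A.3. Proofs of Theorems 1 and 2 and Their Corollaries

Let $\beta=\sqrt n\bar a$, so that $\Pr(|m|\ge\epsilon)=\bar\Phi(x-\beta)+\bar\Phi(x+\beta)\ge2\bar\Phi(x)$. We have $\beta=0$ for the NS scores and $\beta=\beta_n$ for the Winsorized scores. For an interval $J\subset(0,1]$, define

$$r(J)=\frac{\Pr(L\ge\epsilon,\ 1-|m|/\epsilon\in J)}{\Pr(|m|\ge\epsilon)}.$$

Because $L\ge|m|$, it suffices to prove, for all admissible scores, that

$$r((0,1])\le C/\log(2+x).\tag{A.9}$$

This is trivial for bounded $x$. We therefore assume $x\ge x_1$, where $x_1\ge2$ is a large absolute constant.

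*Step 1: conditioning on $m$.* Let $\mathcal B_\delta$ be the event that $\|W\pm(1-\delta)\epsilon\mathbf 1\|_1\ge n\epsilon$ for at least one sign. The density of $\sqrt n|m|$ is $2\varphi(u)e^{-\beta^2/2}\cosh(\beta u)$, and $\cosh(\beta u)$ is nondecreasing in $u\ge0$. By the independence of $m$ and $W$, and the bound $x\varphi(x)/\bar\Phi(x)\le1+x^2$,

$$r(J)\le\frac x{\bar\Phi(x)}\int_J\varphi\{(1-\delta)x\}\Pr(\mathcal B_\delta)\,d\delta\le2x^2\int_JH(\delta)\,d\delta,\tag{A.10}$$

where $H(\delta)=e^{x^2(\delta-\delta^2/2)}\Pr(\mathcal B_\delta)$.

*Step 2: two bounds on $H$.* Put $k=\lceil n\delta\rceil$. We claim that $\mathcal B_\delta$ implies $M_k(W)\ge\epsilon/4$. Any vector $w$ with zero sum satisfies

$$\|w+b\mathbf 1\|_1=nb+2\sum_i(w_i+b)_-.\tag{A.11}$$

Applying this to $\pm W$ shows that, on $\mathcal B_\delta$,

$$N:=\sum_i\{|W_i|-(1-\delta)\epsilon\}_+\ge n\delta\epsilon/2.$$

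Suppose that $M_k(W)<\epsilon/4$. If $\delta>1/2$, then $N\le nM_k(W)<n\delta\epsilon/2$. If $\delta\le1/2$, then fewer than $k$ terms of $N$ are nonzero. In that case $N=0$ when $k=1$, and $N<k\epsilon/4\le n\delta\epsilon/2$ when $k\ge2$. Each case is a contradiction, which proves the claim.

On $\mathcal B_\delta$, the Cauchy–Schwarz inequality also gives $\|W\|_2^2+(1-\delta)^2x^2\ge x^2$. Hence $H(\delta)\le KQ(\mathcal B_\delta)$. By the claim and Lemmas 1 and 3,

$$H(\delta)\le CKe^{-ck\chi(\epsilon\lambda_k)}.\tag{A.12}$$

For $\epsilon\le1$, the claim, Lemma 2 and $x^2\delta\le k\epsilon^2$ give, with an absolute $c_1>0$,

$$H(\delta)\le Ce^{k\epsilon^2-c_1k\chi(\epsilon\lambda_k)}.\tag{A.13}$$

In (A.10), each value of $k$ corresponds to an interval of length $1/n$.

*Step 3: $\epsilon\ge1$.* Here $k\chi(\epsilon\lambda_k)=\epsilon k\lambda_k\ge\epsilon\sqrt k\lambda_1$, and Lemma 3 gives $K\le C\lambda_1^C$. By (A.10) and (A.12),

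$$r((0,1])\le C\lambda_1^C\epsilon^2\sum_{k\ge1}e^{-c\epsilon\lambda_1\sqrt k}\le\frac C{(\epsilon\lambda_1)^2}\le\frac C{\log(2+x)}.$$

*Step 4: $\epsilon<1$ and small $\delta$.* Now $n>x^2$ and $\chi(\epsilon\lambda_k)\ge\epsilon^2\lambda_k$. Fix $\delta_0\in(0,1/2)$ with $c_1\sqrt{\log\{e/(2\delta_0)\}}\ge2$, and require $x_1^2\ge1/\delta_0$. For $\delta\le\delta_0$ we then have $k\le2n\delta_0$, so $k\epsilon^2\le c_1k\chi(\epsilon\lambda_k)/2$. By (A.13),

$$r((0,\delta_0])\le C\epsilon^2\sum_{k=1}^ne^{-ck\chi(\epsilon\lambda_k)}.$$

The terms with $k>n/x$ contribute at most $C\epsilon^2\sum_{k>n/x}e^{-ck\epsilon^2}\le Ce^{-cx}$. For $k\le n/x$ we have $\lambda_k\ge\sqrt{\log x}$, so these terms contribute at most

$$\frac{C\epsilon^2}{\exp\{c\chi(\epsilon\sqrt{\log x})\}-1}\le\frac C{\log x}.$$

The last inequality holds because $(e^{c\chi(t)}-1)/t^2$ is bounded away from zero on $(0,\infty)$.

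*Step 5: $\epsilon<1$ and $\delta>\delta_0$.* Here $k\chi(\epsilon\lambda_k)\ge\delta_0x^2$, so (A.12) gives $r((\delta_0,1])\le Cx^2\exp(C\ell_n-c\delta_0x^2)$. This is at most $Ce^{-cx^2}$ if $x^2\ge C_1\ell_n$, for a large absolute $C_1$.

Suppose instead that $x_1^2\le x^2<C_1\ell_n$. If $x_1\ge x_0$ is large enough, then $n$ is so large that $c_0\sqrt n/\log n\ge\sqrt{C_1\ell_n}>x$. Lemma 4 now gives

$$r((\delta_0,1])\le Cxe^{x^2/2}\{e^{-(1/2+c_0)x^2}+3e^{-x^2}\}\le Ce^{-cx^2}.$$

This proves (A.9), and with it (3) and Theorem 2. The union bound and Mills' ratio give (4).

Corollary 1 follows from (3) and $2p\bar\Phi(u_p+t/u_p)\to e^{-t}$. Corollary 2 follows because $\beta_n\to0$, so that $\bar\Phi(x\mp\beta_n)\sim e^{\pm x\beta_n}\bar\Phi(x)$. □

### A.4. Proof of Proposition 1

Use the NS scores, and let $U=2n^{-1/2}\sum_i(W_i+\epsilon)_-$. By (A.11), $\sqrt nL\ge\sqrt nm+U$ when $0<m<\epsilon$. Therefore $\Pr(L\ge\epsilon,\ 0<m<\epsilon)\ge\varphi(x)E\min(U,x)$, and negative $m$ contributes equally by symmetry. Since $U\le4\sqrt nL$, Theorem 1 gives $EU^4\le C$. Hence

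$$\rho_n(x)-1\ge xE\min(U,x)\ge xEU-Cx^{-2}.$$

For fixed $u\in(0,1)$, the central limit theorem for quantiles gives $\sqrt nD_{\lceil nu\rceil}\Rightarrow N(0,u(1-u)/I(u)^2)$. The variable $\sqrt nm$ is standard normal and independent of $W$. Dividing characteristic functions shows that $\sqrt nW_{\lceil nu\rceil}\Rightarrow s(u)\xi$, where $s(u)^2=u(1-u)/I(u)^2-1$. By Fatou's lemma,

$$\liminf_nEU\ge4\int_0^{1/2}E\{s(u)\xi-x\}_+\,du.$$

As $u\to0$, $s(u)^2\sim1/\{2u\log(1/u)\}$. Substitute $u=v/(4x^2\log x)$. Then $s(u)/x\to v^{-1/2}$ for each fixed $v>0$ as $x\to\infty$. A second use of Fatou's lemma gives

$$\liminf_x\,(x\log x)\liminf_nEU\ge\int_0^\infty E(\xi v^{-1/2}-1)_+\,dv=E\xi_+^2=\tfrac12.\qquad\square$$

### A.5. Proof of Theorem 3

For the NS scores, (A.5) gives $K=K_n$. Put $S=\|W\|_2^2$ and $\omega(t)=e^{t/2}\Pr(\xi^2\ge t)$ for real $t$. Since $nR_j^2=nm^2+S$ with independent summands,

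$$\Pr(R_j\ge\epsilon)=K_ne^{-x^2/2}E_Q\,\omega(x^2-S).$$

For $u\ge0$, the function $\omega(u^2)$ is a multiple of Mills' ratio. It decreases from $\omega(0)=1$, and $u\omega(u^2)$ increases. In particular $\omega\le1$ on $\mathbb R$, which together with $L_j^{(ns)}\le R_j$ proves (5).

For $S\le x^2/2$, the same monotonicity gives

$$1\le\omega(x^2-S)/\omega(x^2)\le(1-S/x^2)^{-1/2}\le1+S/x^2.$$

Also $e^{-x^2/2}\omega(x^2)=2\bar\Phi(x)$, and $\omega(x^2)\ge c/x$ for $x\ge1$. The left side of (6) is thus at most $E_QS/x^2+CxQ(S>x^2/2)$. For $x^2\ge C\ell_n$, Lemmas 1 and 3 bound this by $C\ell_n/x^2+Cxe^{-cx}$, which proves (6).

To evaluate $K_n$, let $a$ and $a'$ be admissible with zero sums, and define $Q$ and $W$ from $a$. By Jensen's inequality, Lemma 3 and (A.3),

$$\frac{K(a')}{K(a)}=E_Qe^{\langle W,a-a'\rangle+\|a-a'\|_2^2/2}\ge\exp\Big(-C\sum_l\sigma_l\tau_l\Big)\ge e^{-C/\lambda_1^2}.$$

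Exchanging $a$ and $a'$ shows that $K_n\sim K(a^0)$. Summing (A.2) for $a^0$ gives $\|a^0\|_2^2=n+o(1)$.

Let $g(u)=\log[I(u)/\{u(1-u)\}]$ and $z=\Phi^{-1}(u)$. We have $(\log I)'=-z/I$ and $(\log I)''=-(1+z^2)/I^2$. Hence $ug'(u)\to0$ and $u^2g''(u)\to0$ as $u\to0$.

Integration by parts gives $n\int_0^{1/n}g=g(1/n)+o(1)$. The trapezoidal rule for $n\int_{1/n}^{1-1/n}g$ has error at most $n^{-1}\int_{1/n}^{1-1/n}|g''|=o(1)$. Since $g$ is symmetric about $1/2$,

$$\sum_{l=1}^{n-1}g(l/n)=n\int_0^1g-g(1/n)+o(1).$$

Here $\int_0^1g=E\log\varphi(\xi)+2=\frac32-\frac12\log(2\pi)$, and $e^{g(1/n)}\sim\sqrt{2\log n}$. Because $A_l^0=l(n-l)e^{g(l/n)}/n$,

$$\prod_lA_l^0\sim\frac{\{(n-1)!\}^2e^{3n/2}}{n^{n-1}(2\pi)^{n/2}\sqrt{2\log n}}.$$

Substituting in (A.5) and using Stirling's formula, we obtain

$$K(a^0)\sim\frac{\sqrt{2\pi n}\,(n/e)^n}{n!}\sqrt{2\log n}\sim\sqrt{2\log n}.\qquad\square$$

### A.6. Proof of Theorem 4

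Part 1 is the classical Bayes bound for a normal mean. Under $N(\boldsymbol\mu,\mathbf I)$ we have $T_j(t)=t-\mu_j$. Put $\widehat\mu_j=n^{-1}\sum_i\{X_j^i-\widehat T_j(X_j^i)\}$, so that $|\widehat\mu_j-\mu_j|\le L_j(\widehat{\mathbf T})$.

Give $\boldsymbol\mu$ the prior $N(0,s^2\mathbf I)$. Given the data, its coordinates are independent and normal with variance $(n+s^{-2})^{-1}$. The posterior probability of $\max_j|\widehat\mu_j-\mu_j|<\epsilon$ is therefore at most $\{1-2\bar\Phi(\epsilon\sqrt{n+s^{-2}})\}^p$. Averaging over the data and letting $s\to\infty$ proves part 1.

For part 2, write $G=G_{n,p}(\epsilon)$ and $\Lambda=2p\bar\Phi(x)$. Let $\bar Z_j$ be the latent sample mean in coordinate $j$. Under $\mathcal G_p$, these means are jointly normal. Šidák's (1967) inequality says that the probability that a centered normal vector lies in a symmetric rectangle is at least the product of the marginal probabilities. Thus $\Pr(\max_j|\bar Z_j|\ge\epsilon)\le G$, and (A.9) gives

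$$\Pr\Big(\max_jL_j^{(ns)}\ge\epsilon\Big)\le G+\frac{C\Lambda}{\log(2+x)}.$$

The left side is also at most 1, and $G\ge1-e^{-\Lambda}\ge\Lambda/(1+\Lambda)$. Therefore

$$\frac{\Pr(\max_jL_j^{(ns)}\ge\epsilon)}G\le1+\min\left\{\frac1\Lambda,\ \frac{C(1+\Lambda)}{\log(2+x)}\right\}.$$

If $\Lambda\ge\sqrt{\log\log p}$, the first term in the minimum gives the result. Otherwise $x\ge\sqrt{\log p}$ for all large $p$, and the second term is at most $C/\sqrt{\log\log p}$. For bounded $p$, the second term is bounded because $\Lambda\le p$. □
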